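# Takeover Times of Predictive Stability Filters under Small Operator Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A filter that guarantees convergence must eventually override an operator whose commands keep jittering. We determine when this happens for the predictive stability filters of Milios, Wabersich, Berkel, and Schwenkel, and how many interventions are unavoidable. We consider a known nonlinear plant with controllable linearization, quadratic costs, terminal ingredients, and a small nonzero initial state. The operator applies a smooth, locally exponentially stabilizing feedback plus bounded i.i.d. noise of size $\varepsilon\to0$, whose density is continuous and positive at zero.

Under the cost bound behind bounded convergence, the first intervention can be delayed for order $\varepsilon^{-2}$ steps. The bound behind uniform asymptotic stability limits the remaining cost at every time. If this limit is a multiple of $\|x\|^p$ with $0<p<2$, the best possible delay has order $\varepsilon^{-n(2-p)/(n+p)}$, where $n$ is the state dimension, and a Weibull limit law. Beyond this scale, minimally invasive filters of this type override every input.

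We give a filter with the same guarantee that occasionally pushes the state *away* from the target. It is tuned to a horizon and to the operator's mean cost. On horizons between the Weibull scale and $\varepsilon^{-\gamma}$, $\gamma<2-p$, it modifies a vanishing fraction of the inputs. Its number of interventions is asymptotically minimal, even among mechanisms that know the future noise.

## I. INTRODUCTION

Predictive safety filters [2] let a human or a learning algorithm operate a constrained system, and change the desired input only when necessary. Milios et al. [1] add a decreasing bound on the predicted cost. Depending on its design, the closed loop is either bounded and converging or uniformly asymptotically stable.

Real operators never settle exactly. A good driver jitters around the lane center, and a learning algorithm adds exploration noise. A plain safety filter can tolerate small jitter forever, but a filter that enforces convergence cannot. We therefore ask: *for how long can each stability level leave a competent but noisy operator in control?*

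For uniform stability, the answer is governed by the moments at which the operator does unusually well. The guarantee ties the remaining cost to the current state, so a chance visit very close to the target destroys almost all of the remaining budget.

*Related work:* Cost-decrease constraints of this kind appear in [1], [3], [4]. Saccani et al. [5] enlarge the set of attainable trajectories by scheduling the decrease rate. Their stability result assumes square-summable desired inputs, which excludes persistent noise. These works do not quantify intervention times.

Autenrieb et al. [6] address the myopia of pointwise minimal intervention in safety filters by learning an intervention cost-to-go. Lu and Mo [7] bound the loss caused by a fallback controller that is triggered by large states, whereas our limits come from small states.

Carrying unused cost decrease forward is a known idea [4], [8]. So are Poisson laws for visits of noisy systems to small balls [9], of which we prove the small-noise version that we need. To our knowledge, the takeover laws, the lower bounds on interventions, and the filter attaining them are new.

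*Contribution:* Under the assumptions of Section II, for small nonzero initial states and $\varepsilon\to0$, we obtain the following time scales.

| Guarantee | Best possible time to first intervention |
|---|---|
| Bounded convergence, cost bound (B) | order $\varepsilon^{-2}$, deterministic limit |
| Uniform stability, cost bound (U), $0<p<2$ | order $\varepsilon^{-n(2-p)/(n+p)}$, Weibull limit |
| Exponential decay, including the uniformly stable design of [1] | $O(\ln(1/\varepsilon))$ |

The first two rows come with exact constants and are attained by the filters of Section III (Theorems 1 and 2). Under (U), we then determine the asymptotically minimal number of interventions on longer horizons (Theorem 3). The fraction of unavoidable interventions passes from zero to one at the scale $\varepsilon^{p-2}$ (Theorem 4). Section V treats tracking for linear plants.

*Notation:* We write $\|x\|_Q^2=x^\top Qx$. Time intervals contain integers only. All limits are taken as $\varepsilon\to0$, and "w.h.p." means with probability tending to one. A term $o_P(s)$, divided by $s$, tends to zero in probability. The constants $c,C>0$ and $\theta\in(0,1)$ may change between lines. They do not depend on $\varepsilon$, time, the noise realization, or the initial state.

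## II. Preliminaries and Problem Statement

Consider the system
$$x(k+1)=f(x(k),u(k)),$$
with $f$ continuous and $f(0,0)=0$. The state constraint set $\mathbb X\subseteq\mathbb R^n$ is closed, the input constraint set $\mathbb U\subset\mathbb R^m$ is compact, and both are neighborhoods of the origin.

Let $\mathcal U(x)$ contain the input sequences of length $N$ whose predictions from $x$ satisfy the constraints and end in a terminal set $\mathbb X_{\rm f}$. Let $\mathcal X=\{x:\mathcal U(x)\ne\emptyset\}$ and
$$J(x,u_{\cdot|k})=\sum_{i=0}^{N-1}\ell(x_{i|k},u_{i|k})+V_{\rm f}(x_{N|k}).$$
The filter of [1] applies the first input of a solution to
$$\min_{u_{\cdot|k}\in\mathcal U(x(k))}\|u_{0|k}-u_{\rm des}(k)\|^2\quad\text{s.t.}\quad J(x(k),u_{\cdot|k})\le J_{\rm B}(k).\tag{1}$$

**Assumption 1.** The costs are $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$ and $V_{\rm f}(x)=\|x\|_P^2$ with $Q,R,P\succ0$. The set $\mathbb X_{\rm f}\subseteq\mathbb X$ is a closed neighborhood of the origin. It is invariant under a feedback $\kappa_{\rm f}:\mathbb X_{\rm f}\to\mathbb U$ with $V_{\rm f}(f(x,\kappa_{\rm f}(x)))\le V_{\rm f}(x)-\ell(x,\kappa_{\rm f}(x))$.

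**Assumption 2.** The desired input is
$$u_{\rm des}(k)=\pi(x(k))+\varepsilon w(k).$$
The maps $f$ and $\pi$ are $C^1$ near the origin, and $\pi(0)=0$. The linearization $(A,B)$ of $f$ is controllable, and $F=A+BK_\pi$ is Schur, where $K_\pi=D\pi(0)$. The $w(k)$ are i.i.d. with a continuous, compactly supported density that is positive at zero.

Both assumptions hold throughout. Let $V^{\rm MPC}(x)$ be the minimum of $J$ over $\mathcal U(x)$. Let $W(x,u)$ be the minimum with the first input fixed to $u$, and $+\infty$ if no such sequence exists. Problem (1) projects $u_{\rm des}(k)$ onto $\{u:W(x(k),u)\le J_{\rm B}(k)\}$.

The usual shifted candidate and the terminal feedback [10] give, respectively,
$$\ell(x,u)+V^{\rm MPC}(f(x,u))\le W(x,u),\tag{2}$$
$$W(x,u)\le\ell(x,u)+V_{\rm f}(f(x,u))\le c_W\ell(x,u)\quad\text{near }(0,0),\tag{3}$$
with some $c_W>1$.

Fix $\zeta\in(0,1]$, $a>0$, and $p\in(0,2)$. Choose $\alpha\in\mathcal K_\infty$ such that
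$$\alpha(s)=as^p\ \text{ for small }s,\qquad \alpha(\|x\|)\ge V^{\rm MPC}(x)\ \text{ on }\mathcal X.$$
This is possible because $V^{\rm MPC}\le V_{\rm f}$ on $\mathbb X_{\rm f}$ and $V^{\rm MPC}$ is bounded on bounded subsets of $\mathcal X$. With $\ell(k)=\ell(x(k),u(k))$, we consider the guarantees
$$\zeta\sum_{i\ge0}\ell(i)\le\alpha(\|x(0)\|),\tag{B}$$
$$\zeta\sum_{i\ge j}\ell(i)\le\alpha(\|x(j)\|)\quad\text{for all }j\ge0.\tag{U}$$

**Definition 1.** A *mechanism* is any measurable rule that generates the applied inputs. It may be randomized and may know $\pi$, $\varepsilon$, and the entire noise sequence.

A *projection filter* is a causal mechanism that solves (1) with bounds satisfying
$$J_{\rm B}(0)\le\alpha(\|x(0)\|),\qquad V^{\rm MPC}(x(k))\le J_{\rm B}(k),\qquad J_{\rm B}(k+1)\le J_{\rm B}(k)-\zeta\ell(k).$$
It is *uniform* if also $J_{\rm B}(k)\le\alpha(\|x(k)\|)$ for all $k$.

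Projection filters satisfy (B), and uniform ones satisfy (U). For $\alpha_2=\alpha$ and $\zeta_{\min}=\zeta$, these two classes contain all designs of (1) covered by Theorems 1 and 2 of [1], respectively. Our optimality statements are relative to (B) and (U).

**Definition 2.** An *intervention* is a time $k$ with $u(k)\ne u_{\rm des}(k)$. We denote the first intervention by $\tau$ and the number of interventions in $[0,T)$ by $I(T)$. The *takeover time* $\sigma\ge\tau$ is the first time from which every step is an intervention.

Extend $w$ to negative times, and let $y(k)=\sum_{i\ge0}F^iBw(k-1-i)$ be the stationary linearized state. Proposition 3 shows that it has a continuous density $g$ with $g(0)>0$. We set
$$\mu=\mathbb E\,\ell\big(y(0),K_\pi y(0)+w(0)\big),\qquad \nu=\zeta\mu\varepsilon^2,\qquad g_0=g(0)\operatorname{vol}\{\xi\in\mathbb R^n:\|\xi\|\le1\}.$$
To leading order, $\nu$ is the budget that the operator spends per step.

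## III. Carry-Over Stability Filters

We use $J_{\rm B}(0)=\alpha(\|x(0)\|)$ and one of the updates
$$J_{\rm B}(k+1)=J_{\rm B}(k)-\zeta\ell(k),\tag{4}$$
$$J_{\rm B}(k+1)=\min\{J_{\rm B}(k)-\zeta\ell(k),\ \alpha(\|x(k+1)\|)\}.\tag{5}$$
These define the *uncapped* and the *capped filter*. Both are projection filters, and the second is uniform. Unlike the updates in [1], they do not depend on which backup sequence the solver returns.

The *floor filter* also uses (5), but protects the budget from the cap. Given a horizon $T$ and a margin $\eta\in(0,\frac12)$, it tries to maintain
$$\alpha(\|x(j)\|)\ge\nu\big((1+\eta)T-j\big),\qquad 1\le j\le T.\tag{6}$$
This excludes a small, shrinking ball around the target.

**Algorithm 1 (Carry-over stability filter).**

1. Initialize $k=0$ and $J_{\rm B}(0)=\alpha(\|x(0)\|)$.
2. For the floor filter and $k<T$, add (6) with $j=k+1$ to problem (1), unless this makes it infeasible.
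3. Solve the problem and apply the first input.
4. Update the bound by (4) or (5), increment $k$, and return to step 2.

**Proposition 1.** For every $x(0)\in\mathcal X$ and arbitrary desired inputs, all three filters are recursively feasible and satisfy the constraints. The uncapped filter guarantees (B) and bounded convergence. The other two guarantee (U) and uniform asymptotic stability, in the sense of [1, Definition 1].

*Proof.* By (2), $V^{\rm MPC}(x(k+1))\le J_{\rm B}(k)-\zeta\ell(k)$. Since also $V^{\rm MPC}(x)\le\alpha(\|x\|)$, problem (1) stays feasible. Summing the decrease of $J_{\rm B}$ gives (B), and (U) in the case of (5).

Bound (B) implies $c\|x(k)\|^2\le\alpha(\|x(0)\|)$ and $x(k)\to0$. Under (5), we have $c\|x(k)\|^2\le J_{\rm B}(k)\le\alpha(\|x(k)\|)$, and $J_{\rm B}$ decreases by at least $c\|x(k)\|^2$. Hence it is a Lyapunov function. ∎

## IV. Theoretical Results and Design

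All results below hold for every fixed $x(0)$ with $0<\|x(0)\|\le s_0$. The radius $s_0>0$ depends only on the data of Section II, and not on $\varepsilon$.

### A. Local estimates

Let $\Phi(x,v)=f(x,\pi(x)+v)$ and $v(k)=u(k)-\pi(x(k))$. Near the origin, $\Phi$ is Lipschitz in $v$ and a contraction in $x$ in a suitable norm. For small $s_0$ and $\varepsilon$, two kinds of trajectories stay in any prescribed neighborhood of $(0,0)$: those satisfying (B), and those with $\|u-u_{\rm des}\|\le\varepsilon$. Any two such trajectories obey, for some $\lambda\in(0,1)$,
$$\|x(k)-x'(k)\|\le C\lambda^{k-j}\|x(j)-x'(j)\|+C\max_{j\le i<k}\|v(i)-v'(i)\|.\tag{7}$$

Let $z$ be the unfiltered trajectory from $x(0)$, with stage costs $\ell_z(k)$. Put $L=\lceil\ln^2\varepsilon\rceil$, so that $\lambda^{L/2}$ is smaller than every power of $\varepsilon$. We use four facts.

**(F1)** If $\|u-u_{\rm des}\|\le\varepsilon$, comparison with the zero trajectory gives $\ell(k)\le C\lambda^{2(k-j)}\|x(j)\|^2+C\varepsilon^2$ for $j\le k$. In particular, $\|x(k)\|\le C\varepsilon$ for $k\ge L/2$. Summing and using (3) yields
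$$\zeta\sum_{i=j}^{k-1}\ell(i)+W(x(k),u(k))\le\tfrac12\alpha(\|x(j)\|)+C\varepsilon^2(k-j+1).\tag{8}$$
Here we used $Cs^2\le\alpha(s)/2$ for small $s$, which holds because $p<2$.

**(F2)** If $k\ge L$ and $[k-L,k)$ contains no intervention, then $\|x(k)-z(k)\|\le C\lambda^L$. Since $\alpha$ is Hölder continuous near zero, a displacement of this size changes $\alpha(\|\cdot\|)$ by $o(\nu)$.

**(F3)** If step $k$ is unmodified, then $\ell(k)\ge c\|v(k)\|^2=c\varepsilon^2\|w(k)\|^2$.

**(F4)** Since $B\ne0$, there are unit vectors $h,d$ with $h^\top(\partial_v\Phi)\,d\ge c$ near the origin.

**Proposition 2.** Let $T/L\to\infty$, and consider all trajectories for which $\|u-u_{\rm des}\|$ obeys a given deterministic bound of order $o(\varepsilon)$. Uniformly over these trajectories and over $L\le j\le k\le T$,
$$\zeta\sum_{i=j}^{k-1}\ell(i)=\nu(k-j)+o_P(\nu T).$$

*Proof.* By (F1), $x(i+1)/\varepsilon=Fx(i)/\varepsilon+Bw(i)+o(1)$ uniformly for $i\ge L/2$. As $F$ is Schur, $x(i)/\varepsilon-y(i)\to0$ uniformly for $i\ge L$. Thus
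$$\ell(i)/\varepsilon^2=\ell\big(y(i),K_\pi y(i)+w(i)\big)+o(1).$$
The sequence on the right is bounded, stationary, and ergodic. Its partial sums therefore satisfy $S_k=\mu k+o(k)$ almost surely, so $\max_{k\le T}|S_k-\mu k|=o(T)$. ∎

Let $\mathcal F_j$ be the σ-algebra generated by $w(i)$, $i<j$.

**Proposition 3.** The variable $y(0)$ has a continuous density $g$ with $g(0)>0$. Moreover:

1. For all $j\ge1$ and $r>0$, we have $\Pr(\|z(j)\|\le\varepsilon r\mid\mathcal F_{j-1})\le Cr$.
2. For each $\eta>0$ there is an integer $H$ such that, for all small $\varepsilon,r$ and all $j\ge L$,
$$\big|\Pr(\|z(j)\|<\varepsilon r\mid\mathcal F_{j-H})-g_0r^n\big|\le\eta r^n.$$

*Proof.* *One step:* Fix a ball containing the support of $w$. By (F4), each line parallel to $d$ meets $\{w:\|\Phi(z(j-1),\varepsilon w)\|\le\varepsilon r\}$, within this ball, in length at most $2r/c$. Fubini's theorem gives the first claim.

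*Linear system:* For $H\ge n$, the matrix $G_H=[F^{H-1}B,\dots,B]$ has rank $n$. Hence, for a block $\mathbf w$ of $H$ noise vectors, $G_H\mathbf w$ has a continuous, compactly supported density $g_H$ with $g_H(0)>0$. Each $g_H$ is a convolution of $g_n$ with a probability measure, so these densities share a modulus of continuity.

The density of $y(0)$ is $g(\xi)=\mathbb E\,g_H(\xi-F^Hy(0))$. Since $y(0)$ is bounded, $g_H(\cdot-F^H\bar y)\to g$ uniformly as $H\to\infty$, also uniformly over bounded $\bar y$. Zero lies in the support of $y(0)$, so the formula with $H=n$ gives $g(0)>0$.

*Nonlinear system:* Fix $H$ and put $\bar y=z(j-H)/\varepsilon$, which is bounded by (F1). Then $z(j)/\varepsilon=\Psi_\varepsilon(\bar y,\mathbf w)$, where $\Psi_\varepsilon\to F^H\bar y+G_H\mathbf w$ in $C^1$ on bounded sets.

Complete $G_H$ by rows $G'$ to an invertible matrix, and take a ball containing the support of $\mathbf w$ in its interior. On this ball, the map $\mathbf w\mapsto(\Psi_\varepsilon(\bar y,\mathbf w),G'\mathbf w)$ is $C^1$-close to an invertible affine map. It is therefore a diffeomorphism onto its image, with inverse and Jacobian determinant uniformly close to those of the limit.

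By change of variables and uniform continuity of the density of $\mathbf w$, the image densities converge uniformly. We integrate out the bounded coordinate $G'\mathbf w$. The conditional density of $z(j)/\varepsilon$ is then $g_H(\cdot-F^H\bar y)+o(1)$, uniformly. Choosing $H$ large, and then $\varepsilon$ and $r$ small, proves the second claim. ∎

The next result shows that, after the transient, a single intervention by a projection filter is quickly followed by a permanent takeover.

**Proposition 4.** For a projection filter, let $\tau_1$ be the first intervention at or after time $L^2$. Then $\tau_1<\infty$ almost surely, and $\Pr(\sigma>\tau_1+i)\le C\theta^i$ for all $i\ge0$ and all small $\varepsilon$.

*Proof.* Finiteness follows from (B), (F3), and $\sum_k\|w(k)\|^2=\infty$.

*Effect of an intervention:* At an intervention, $c_W\ell(k)\ge J_{\rm B}(k)$. Otherwise (3) would make a neighborhood of $u(k)$ feasible, and $u(k)$ would not be closest to $u_{\rm des}(k)$. Moreover, $u_{\rm des}(k)$ is infeasible. Hence
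$$J_{\rm B}(k+1)\le(1-\zeta/c_W)J_{\rm B}(k),\qquad J_{\rm B}(k)\le C(\|x(k)\|^2+\varepsilon^2).\tag{9}$$

*Budget at $\tau_1$:* We claim that $J_{\rm B}(\tau_1)\le C\varepsilon^2$. If $[0,L^2)$ contains at least $L$ interventions, this follows from the first inequality in (9). Otherwise this interval contains $L$ consecutive unmodified steps. The next intervention after them occurs no later than $\tau_1$, at a state of norm at most $C\varepsilon$ by (F1) and (F2). The second inequality in (9) and monotonicity of $J_{\rm B}$ give the claim.

*Takeover:* Choose $r_0>0$ with $\Pr(\|w\|\ge r_0)\ge\frac12$. By (9) and (F3), every step after $\tau_1$ with $\|w(k)\|\ge r_0$ multiplies $J_{\rm B}$ by at most some $\theta_0<1$, whether or not it is modified.

The noise after the stopping time $\tau_1$ is again i.i.d. Let $N_i$ be the binomial number of such steps among the next $i$. By (F3), step $\tau_1+i+1$ can be unmodified only if its noise has norm at most $C\theta_0^{N_i/2}$. This has probability at most $C\,\mathbb E\,\theta_0^{N_i/2}\le C\theta^i$. A union bound completes the proof. ∎

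### B. Bounded convergence

Let $J_\pi$ be the total cost of the noise-free operator from $x(0)$. By (8) with $\varepsilon=0$, the number $b=\alpha(\|x(0)\|)-\zeta J_\pi$ is positive.

**Theorem 1.** For the uncapped filter, both $\varepsilon^2\tau$ and $\varepsilon^2\sigma$ converge in probability to $b/(\zeta\mu)$. Every mechanism satisfying (B) has $\varepsilon^2\tau\le b/(\zeta\mu)+o_P(1)$.

*Proof.* By (7), $z$ stays within $C\varepsilon$ of the noise-free trajectory, so $\sum_{i<L}\ell_z(i)\to J_\pi$. Proposition 2 then gives, uniformly for $L\le k\le2b/\nu$,
$$\alpha(\|x(0)\|)-\zeta\sum_{i<k}\ell_z(i)=b-\nu k+o_P(1).$$
Under (B), the left side is nonnegative for $k\le\tau$. This proves the upper bound.

For the uncapped filter, the left side equals $J_{\rm B}(k)$ up to time $\tau$. Inequality (8) with $j=0$ excludes interventions before $L$. Afterwards, $W\le C\varepsilon^2$ along $z$. Thus $\nu\tau\to b$ in probability. In particular, $\tau=\tau_1$ w.h.p., and Proposition 4 gives the statement on $\sigma$. ∎

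### C. Uniform asymptotic stability

Define
$$\beta=1+\frac np,\qquad T_\varepsilon=\Big(\frac{\beta}{g_0}\Big)^{\frac p{n+p}}\Big(\frac a{\zeta\mu}\Big)^{\frac n{n+p}}\varepsilon^{-\frac{n(2-p)}{n+p}}.$$
Informally, the closest approach to the origin in $T$ steps has size $\varepsilon T^{-1/n}$. It leaves a budget of order $\varepsilon^pT^{-p/n}$, which matches the demand $\varepsilon^2T$ when $T$ has order $T_\varepsilon$.

To make this precise, consider integer horizons $T=T(\varepsilon)$ with
$$c_0T_\varepsilon\le T\le\varepsilon^{-\gamma}\quad\text{for some }c_0>0,\ \gamma<2-p.\tag{10}$$
Put
$$\Lambda=(T/T_\varepsilon)^\beta,\qquad\delta=(T\varepsilon^{2-p})^{1/p}.$$
Then $\Lambda$ is a constant multiple of $T\delta^n$ and is bounded away from zero. Moreover, $\delta$ is at most a positive power of $\varepsilon$. We classify times using the unfiltered trajectory.

- A time $j\ge L$ is *critical for* $S>0$ if $\alpha(\|z(j)\|)<\nu(S-j)$. The number of such times is $M(S)$, which is nondecreasing in $S$.
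- A time $j\in[1,2T]$ is *near* if $\|z(j)\|\le D\varepsilon\delta$. Here $D$ is a sufficiently large constant. In particular, $\alpha(\|z(j)\|)\le2\nu T$ implies that $j$ is near.
- A near time is *isolated* if it exceeds $2L^2$ and no other near time lies within distance $L$.

**Proposition 5.** Let (10) hold. Then $\mathbb E\,M(sT)=(s^\beta+o(1))\Lambda$ for each fixed $s>0$. If $\Lambda\to\Lambda_0<\infty$, then $M(sT)$ converges in distribution to a Poisson variable with mean $s^\beta\Lambda_0$. If $\Lambda\to\infty$, then $M(T)/\Lambda\to1$ in probability. The expected number of non-isolated near times is $o(\Lambda)$.

*Proof.* We take $s=1$, as the computation is the same for other $s$. Time $j\in[L,T)$ is critical exactly when $\|z(j)\|<\varepsilon r_j$, where
$$r_j=\varepsilon^{-1}\big(\nu(T-j)/a\big)^{1/p}\le C\delta.$$
A Riemann sum gives $\sum_jg_0r_j^n=(1+o(1))\Lambda$.

Fix $q\ge1$ and $\eta\in(0,g_0)$, and take $H$ from Proposition 3. Consider times $j_1<\dots<j_q$. If all gaps are at least $H$, successive conditioning shows that the probability that all are critical lies between $\prod_i(g_0-\eta)r_{j_i}^n$ and $\prod_i(g_0+\eta)r_{j_i}^n$.

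There are $O(T^{q-l})$ tuples with exactly $l\ge1$ shorter gaps. Using Proposition 3(1) at these gaps, each has probability $O(\delta^{n(q-l)+l})$. Together they contribute $O(\Lambda^{q-l}\delta^l)=o(\Lambda^q)$. Likewise, tuples with short or zero gaps contribute only $O(\Lambda^q/T)$ to $(\sum_jr_j^n)^q$. Letting $\eta\to0$, we obtain for $M=M(T)$
$$\mathbb E\big[M(M-1)\cdots(M-q+1)\big]=(1+o(1))\Lambda^q.$$
The method of factorial moments gives the Poisson limit. Chebyshev's inequality gives the claim for $\Lambda\to\infty$.

Finally, the expected number of near times up to $2L^2$ is $O(L^2\delta)$. The expected number of near pairs $L\le j<j'\le j+L$ is $O(T\delta^n\cdot L\delta)$. Both are $o(\Lambda)$. ∎

Critical times force interventions, and they are essentially the only obstruction.

**Proposition 6.** Fix $\eta\in(0,\frac12)$ and $C_1>0$, and let $T/L\to\infty$ and $\delta\to0$. W.h.p., the following statements hold for all trajectories simultaneously.

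1. Suppose that (U) holds, $j$ is critical for $(1-\eta)T$, and $[j-L,j)$ contains no intervention. Then $[j,T)$ contains more than $T/L^2$ interventions.
2. Let $k<T$. Suppose that $\|u(i)-u_{\rm des}(i)\|\le C_1\varepsilon\delta$ for $i\le k$, and that (6) holds for $1\le j\le k$. Then $W(x(k),u(k))\le J_{\rm B}(k)$, with $J_{\rm B}$ computed by (5).

*Proof.* *Part 1:* Suppose that there are at most $T/L^2$ interventions in $[j,T)$. Then all but $(L+1)T/L^2=o(T)$ indices $i\in[j,T)$ have no intervention in $[i-L,i]$. For these indices, (F2) gives $\ell(i)=\ell_z(i)+o(\nu)$. For the others, $\ell(i)\ge0\ge\ell_z(i)-C\varepsilon^2$. By Proposition 2,
$$\zeta\sum_{i=j}^{T-1}\ell(i)\ge\nu(T-j)-o_P(\nu T).$$
However, (F2) gives $\alpha(\|x(j)\|)\le\nu((1-\eta)T-j)+o(\nu)$. This contradicts (U).

*Part 2:* Unrolling (5), we must show for every $j\le k$ that
$$\zeta\sum_{i=j}^{k-1}\ell(i)+W(x(k),u(k))\le\alpha(\|x(j)\|).\tag{11}$$
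If $\|x(j)\|>\varepsilon$, this follows from (8), because $\varepsilon^2T=\delta^p\varepsilon^p=o(\alpha(\varepsilon))$.

If $\|x(j)\|\le\varepsilon$, then $j\ge1$ since $x(0)\neq0$ is fixed. By (F1), $\ell(i)\le C\varepsilon^2$ for $j\le i\le k$. Using Proposition 2 for the indices $i\ge L$, the left side of (11) is at most
$$\nu(T-j)+CL\varepsilon^2+o_P(\nu T).$$
W.h.p., this is at most $\nu((1+\eta)T-j)$, and (6) gives (11). ∎

**Theorem 2.** For the capped filter and every $t>0$,
$$\Pr(\tau>tT_\varepsilon)\to\exp(-t^{1+n/p}),$$
and $\sigma-\tau$ is bounded in probability. Every mechanism satisfying (U) has
$$\limsup_{\varepsilon\to0}\Pr(\tau>tT_\varepsilon)\le\exp(-t^{1+n/p}).$$
For every uniform projection filter, this upper bound also holds with $\sigma$ in place of $\tau$.

*Proof.* Take $T=\lceil tT_\varepsilon\rceil$. Then $\Lambda\to t^\beta$, and by Proposition 5 all near times are isolated w.h.p.

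*Upper bounds:* Suppose that $M((1-\eta)T)\ge1$. W.h.p., a critical time $j$ then exceeds $2L^2$, and Proposition 6(1) gives an intervention in $[j-L,T)\subseteq[L^2,T)$. Define $\tau_1$ as in Proposition 4. Then
$$\limsup\Pr(\tau_1\ge T)\le\exp\big(-(1-\eta)^\beta t^\beta\big).$$
Let $\eta\to0$. Since $\tau\le\tau_1$, the bound on $\tau$ follows. The bound on $\sigma$ follows from Proposition 4 and continuity in $t$.

*Attainment:* Suppose that $M((1+\eta)T)=0$ and that no time before $L$ is near. Then $z$ satisfies (6). By Proposition 6(2) and induction on $k$, the capped filter w.h.p. passes all inputs before $T$. Hence
$$\liminf\Pr(\tau\ge T)\ge\exp\big(-(1+\eta)^\beta t^\beta\big).$$
Letting $\eta\to0$ and using continuity in $t$ proves the limit law. In particular, $\tau=\tau_1$ w.h.p., so Proposition 4 bounds $\sigma-\tau$. ∎

**Design of $J_{\rm B}(k)$:** Two natural designs take over much earlier than the capped filter.

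**Proposition 7.** If a mechanism guarantees $\ell(k)\le C\theta^k$, then w.h.p. $\sigma\le C'\ln(1/\varepsilon)$ for some constant $C'$. This applies to projection filters that use

1. the warm-start bound of [1, Section IV-B], or
2. the update $J_{\rm B}(k+1)=J(x(k),u^*_{\cdot|k})-\zeta\ell(k)$ of [1, Section IV-A], if the solver returns a cheapest backup sequence.

*Proof.* By (F3), an unmodified step requires $\|w(k)\|\le C\theta^{k/2}/\varepsilon$. This has probability at most $C\theta^{k/2}/\varepsilon$, and a union bound gives the first claim.

In case 1, the design imposes $J_{\rm B}(k)\le V_{\rm f}(x(k))\le C\ell(k)$ on $\mathbb X_{\rm f}$, so $J_{\rm B}$ decays geometrically. In case 2, (3) gives $J_{\rm B}(k+1)\le c_W\ell(k)$, and hence $(1+\zeta/c_W)J_{\rm B}(k+1)\le J_{\rm B}(k)$. In both cases $\ell(k)\le J_{\rm B}(k)\le C\theta^k$. ∎

### D. Minimal number of interventions

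By Theorem 2, every uniform projection filter has $I(T)/T\to1$ in probability when $T/T_\varepsilon\to\infty$. The guarantee (U) itself requires far fewer interventions.

**Theorem 3.** Let (10) hold.

1. Every mechanism satisfying (U) has $I(T)\ge M(T)-o_P(\Lambda)$.
2. If $\eta=\eta(\varepsilon)\to0$ sufficiently slowly, the floor filter has $I(T)=M(T)+o_P(\Lambda)$. W.h.p., all its modifications before $T$ have size at most $C\varepsilon\delta=o(\varepsilon)$.

In particular, if $T/T_\varepsilon\to t\in(0,\infty)$, this minimal number of interventions is asymptotically Poisson with mean $t^{1+n/p}$. If $T/T_\varepsilon\to\infty$, it equals
$$(1+o_P(1))\,(T/T_\varepsilon)^{1+n/p}=o_P(T).$$

*Proof.* *Lower bound:* Fix $\eta\in(0,\frac12)$, and let $M'$ count the isolated times that are critical for $(1-\eta)T$. Their windows $[j-L,j)$ are disjoint. If every window contains an intervention, then $I(T)\ge M'$. Otherwise, Proposition 6(1) gives $I(T)>T/L^2$ w.h.p.

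Since $\mathbb E\,M'=O(T\delta^n)=o(T/L^2)$, we get $I(T)\ge M'$ w.h.p. in both cases. By Proposition 5, the nonnegative variable $M(T)-M'$ has mean at most $(\beta\eta+o(1))\Lambda$. Markov's inequality and $\eta\to0$ prove part 1.

*Feasibility of the floor:* Fix $\eta$ again. The ball excluded by (6) has radius at most $C\varepsilon\delta$. By (F4), moving the desired input along $d$ by at most $C_1\varepsilon\delta$ makes the successor state satisfy (6). The constant $C_1$ does not depend on $\eta$.

We work on the event of Proposition 6. Suppose that, before step $k<T$, the floor was always imposed and all modifications had size at most $C_1\varepsilon\delta$. By Proposition 6(2), every input within $C_1\varepsilon\delta$ of $u_{\rm des}(k)$ is a feasible first input for (1). Thus the floor is imposed at step $k$, and the modification again has size at most $C_1\varepsilon\delta$. Moreover, the filter intervenes only if $u_{\rm des}(k)$ violates the floor. By induction, this holds for all $k<T$.

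*Counting:* By (7), $\|x(k)-z(k)\|\le C\varepsilon\delta$ for $k\le T$. An intervention at step $j-1<T$ means that
$$\alpha\big(\|\Phi(x(j-1),\varepsilon w(j-1))\|\big)<\nu\big((1+\eta)T-j\big).$$
Hence $j$ is near, provided $D$ was chosen large enough.

If $j$ is isolated, then $[j-1-L,j-1)$ contains no intervention, since one would produce another near time. By (F2), the successor state above is within $C\lambda^L$ of $z(j)$. Thus $j$ is critical for $(1+2\eta)T$.

It follows that w.h.p. $I(T)$ is at most $M((1+2\eta)T)$ plus the number of non-isolated near times. Proposition 5 and Markov's inequality give
$$\limsup\Pr\big(I(T)-M(T)>\sqrt\eta\,\Lambda\big)\le\frac{(1+2\eta)^\beta-1}{\sqrt\eta}\le C\sqrt\eta.$$
A diagonal choice of $\eta(\varepsilon)$, together with part 1, proves part 2. The final statements follow from Proposition 5. ∎

**Theorem 4.** If $T\ge T_\varepsilon$ and $T\varepsilon^{2-p}\to0$, the floor filter with $\eta=\frac14$ has $I(T)/T\to0$ in probability. If $T\varepsilon^{2-p}\to\infty$, every mechanism satisfying (U) has $I(T)/T\to1$ in probability.

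*Proof.* *Below the threshold:* The feasibility argument above needs only $T/L\to\infty$ and $\delta\to0$. W.h.p., each intervention before $T$ is therefore immediately followed by a near time. By Proposition 3(1), the expected number of near times is $O(T\delta)=o(T)$.

*Above the threshold:* Let $E(k)=\sum_{i\ge k}\ell(i)$. Guarantee (U) gives $E(k)\le C\ell(k)^{p/2}$, and hence
$$E(k+1)\le E(k)-cE(k)^{2/p}.$$
As long as $E$ is positive, $E^{-(2-p)/p}$ thus grows by at least a fixed amount per step. So $E(k)\le Ck^{-p/(2-p)}$.

For fixed $r\in(0,1)$, this implies $E(\lceil rT\rceil)=o(\varepsilon^2T)$. By (F3), only $o(T)$ steps after $rT$ can be unmodified and have $\|w(k)\|\ge r$. The fraction of unmodified steps in $[0,T)$ is therefore at most $r+\Pr(\|w\|<r)+o_P(1)$. Let $r\to0$. ∎

**Design of the floor:** The only information on the operator that enters (6) is the mean cost $\mu\varepsilon^2$. An incorrect value may cause additional interventions. By Proposition 1, it cannot affect safety or stability.

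## V. Extension to Trajectory Stabilization

Let $f(x,u)=Ax+Bu$. Consider a reference $(x^{\rm r}(k),u^{\rm r}(k))$ that satisfies the dynamics and keeps at least a fixed positive distance from the complement of $\mathbb X\times\mathbb U$. Put $e=x-x^{\rm r}$, and use quadratic costs in $(e,u-u^{\rm r})$.

Take a linear terminal error feedback satisfying the decrease condition of Assumption 1, and a sufficiently small sublevel set of $\|e\|_P^2$ as terminal set. The operator is
$$u_{\rm des}(k)=u^{\rm r}(k)+\pi(e(k))+\varepsilon w(k),$$
with $(A,B)$, $\pi$, and $w$ as in Assumption 2.

**Proposition 8.** In this setting, Proposition 1 and Theorems 1–4 hold with $(x,u)$ replaced by $(e,u-u^{\rm r})$.

*Proof.* The error dynamics and costs are time-invariant. The time-varying constraints enter the proofs only through (2), (3), and the choice of $\alpha$. The shifted candidate gives (2), with $V^{\rm MPC}$ evaluated at the next time. The constraint margin gives (3) on a neighborhood independent of $k$.

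Finally, the optimal tracking cost is at most $\|e\|_P^2$ near zero. It is uniformly bounded on bounded sets of feasible errors, since $\mathbb U$ is compact. Hence one $\alpha$ serves for all $k$. ∎

## VI. Numerical Example

We evaluate the leading-order formulas for a scalar system. The numbers below are not simulation results, and we have not proved error bounds at finite $\varepsilon$.

Take $x(k+1)=x(k)+u(k)$ with $\mathbb X=\mathbb X_{\rm f}=\mathbb U=[-1,1]$, $\ell=x^2+u^2$, $V_{\rm f}=2x^2$, and $\kappa_{\rm f}(x)=\pi(x)=-x$. Let $w$ have the density $\max\{1-|w|,0\}$, and choose $\alpha(s)=\max\{s,2s^2\}$ and $\zeta=0.1$. Then $y(k)=w(k-1)$, so that
$$\mu=\tfrac12,\qquad g_0=2,\qquad\beta=2,\qquad T_\varepsilon=\sqrt{20/\varepsilon}.$$

For $\varepsilon=10^{-4}$ and $x(0)=0.01$, Theorem 1 predicts a takeover by the uncapped filter after about $2\cdot10^7$ steps. For the capped filter, the limit law of Theorem 2 has a mean of about $400$ steps.

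Over $T=4000$ steps, the capped filter is thus predicted to modify about $3600$ inputs. For the floor filter, which has the same guarantee, Theorem 3 predicts $80$ modifications. The excluded ball has radius at most about $\nu T=2\cdot10^{-6}$, or two percent of the noise amplitude.

## VII. Conclusion

For small bounded operator noise and initial states near the target, the cost bounds behind the two stability levels of [1] lead to different takeover laws. Under bounded convergence, the operator keeps control until the initial budget is spent. Under the uniform bound, the takeover is caused by chance visits close to the target, and its time scale depends on the state dimension.

Pointwise minimal intervention turns the first such expired budget into a permanent override. On the horizons (10), deflecting each critical visit with one small correction is asymptotically optimal. Additive plant disturbances, unbounded noise, and nonlinear tracking are not covered here.
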